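# Uniqueness of Underdetermined Joint Diagonalization under Mixed Congruences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinsteuber and Shen determined when a family of Hermitian and complex symmetric matrices has an essentially unique joint diagonalizer. Their condition contains a relation between moduli, through which the two types can identify a square mixing matrix together although neither does so alone. We ask what becomes of this relation when sources outnumber sensors. Call a set of sources *free* if no nontrivial linear relation among its Hermitian statistics has the same coefficient moduli as one among its symmetric statistics. We prove that the Lovitz–Petrov condition for tensor decompositions remains sufficient for the mixed problem when the rank of the statistics is replaced by the size of a largest free subset. The constant in this condition is optimal.

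Let the mixing matrix have $r$ columns and Kruskal rank $r-e$, with $e\ge1$ and $r\ge 2e+2$. Then $2e+2$ matrices, divided in any way between the two types, identify it, provided that the diagonal data of each type have full Kruskal rank and $2e+2$ generalized circularity coefficients are well separated. For $r\ge4e+2$ almost all coefficients suffice, and this range cannot be extended in general. When the Hermitian statistics are $2e+1$ consecutive moments, we give a necessary and sufficient condition for all full-spark mixing matrices to be identifiable.

**Index Terms.** Non-unitary joint diagonalization, underdetermined Blind Source Separation (BSS), non-circularity, Kruskal's theorem, Hadamard products of linear spaces.

## 1 Introduction

The statistics of a linear mixture of independent complex signals come in two types. Covariance and autocorrelation matrices transform by Hermitian congruence, and their pseudo-counterparts by transpose congruence. Matrix Joint Diagonalization (MJD) estimates the mixing matrix from finitely many such matrices, and algorithms that use both types are available, cf. [15].

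For square mixtures, identifiability is fully understood. Matrices of one type determine the mixing matrix if and only if no two sources have collinear statistics, cf. [4]. One covariance and one pseudo-covariance matrix determine it if and only if the circularity coefficients are distinct, cf. [2, 3]. Kleinsteuber and Shen [1] unified these results: two sources can be confused exactly when their statistics are collinear in both families and the two proportionality factors have the same modulus. This leads to the question studied here: *What replaces the modulus condition when sources outnumber sensors, and how many additional sources does it allow us to identify?*

With matrices of one type, the underdetermined problem is a canonical polyadic decomposition, cf. [5]. Kruskal's theorem [6] shows that $2e+2$ suitable matrices identify $r$ sources under every mixing matrix of Kruskal rank $r-e$, and Derksen [7] showed that Kruskal's inequality is sharp. Weaker sufficient conditions are due to Domanov and De Lathauwer [8], Lovitz and Petrov [9], and Gubkin [10]. Recent work gives a polynomial-time algorithm under the Lovitz–Petrov condition [11], and border rank and alternating versions of Kruskal's theorem [12]. All of these results concern a single tensor.

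Two families form a pair of tensors coupled by complex conjugation. Conditions for coupled and double coupled decompositions [13, 14] rest on compound matrices and rank-one detection maps. To the best of our knowledge, they contain no condition on moduli. The conjugation cannot be ignored: if $A^*$ is treated as an independent unknown, a covariance matrix puts no constraint on an invertible $A$, and even the two-matrix result of [1] is lost.

In this work we prove a deterministic criterion that contains both the sufficiency results of [1] and the Lovitz–Petrov theorem for complex third-order tensors. Under explicit conditions on the circularity coefficients, it makes the Kruskal ranks of the two families add. For instance, $e+1$ matrices of each type can do the work of $2e+2$ matrices of one type. The criterion does not follow by checking the Lovitz–Petrov condition for every choice of phases, and we show by an example that this check is insufficient.

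As in [9], we deduce uniqueness from a splitting statement. The new step is to work with the variety of entrywise products of two row spaces rather than with its linear span, since conjugating one factor preserves moduli on the variety. Its dimension is given by a formula of Bernstein [16], which Antolini, Dewar and Tanigawa [17] derived from a theorem of Lovász. Sivan [11] uses the same theorem of Lovász, in a different way, for a single tensor.

Section 2 sets up the model. Section 3 states the uniqueness results, and Section 4 applies them to non-circular sources. The proofs are collected in the appendix.

## 2 Underdetermined Complex BSS and Matrix Joint Diagonalization

### 2.1 Notations

We write $(\cdot)^{\mathsf T}$, $(\cdot)^{\mathsf H}$ and $(\cdot)^*$ for the transpose, the Hermitian transpose and the entrywise conjugate, and $[r]=\{1,\dots,r\}$. The submatrix of $A$ with the columns in $I$ is $A_I$. The *Kruskal rank* $k_A$ is the largest $k$ such that any $k$ columns of $A$ are independent. A matrix has *full spark* if its Kruskal rank equals its number of rows.

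Products, quotients and moduli of vectors are taken entrywise, and $w(u)$ counts the nonzero entries of $u$. The vectors supported in $F$ form the space $\mathbb C^F$. Finally, $\nu_n(t)=(1,t,\dots,t^{n-1})^{\mathsf T}$.

### 2.2 The Mixed Model

Let $r\ge2$ independent sources be mixed by $A=[a_1,\dots,a_r]\in\mathbb C^{m\times r}$. We observe

$$C_i=A\Omega_iA^{\mathsf T}\quad(i=1,\dots,s),\qquad C'_j=A\Omega'_jA^{\mathsf H}\quad(j=1,\dots,h),\tag{1}$$

where the $\Omega_i$ are complex diagonal and the $\Omega'_j$ are real diagonal. Autocorrelations, pseudo-autocorrelations and cumulant slices can all be brought to this form, cf. [1].

Collect the $k$-th diagonal entries in $\omega_k\in\mathbb C^s$ and $\omega'_k\in\mathbb R^h$, and put $W=[\omega_1,\dots,\omega_r]$ and $W'=[\omega'_1,\dots,\omega'_r]$. The data (1) are the sum of the *terms*

$$T_k=\big(a_ka_k^{\mathsf T}\otimes\omega_k,\ a_ka_k^{\mathsf H}\otimes\omega'_k\big).$$

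**Definition 1.** Given $W$ and $W'$, the matrix $A$ is *identifiable* if all $T_k$ are nonzero and every representation of the data by at most $r$ nonzero terms of this form consists of $T_1,\dots,T_r$ in some order.

In particular, an identifiable $A$ is determined up to permutation and scaling of its columns. No rank assumption is made on competing representations.

### 2.3 Free Sets of Sources

**Definition 2.** A *balanced relation* on $F\subseteq[r]$ is a pair of nonzero vectors $x,y\in\mathbb C^F$ with

$$Wy=0,\qquad W'x=0,\qquad |x|=|y|.$$

The set $F$ is *free* if it carries no balanced relation. We denote by $\phi(I)$ the size of a largest free subset of $I$.

Equivalently, $F$ is free if the columns $F$ of

$$G_\Theta=\begin{bmatrix}W\Theta\\ W'\end{bmatrix}$$

are independent for every diagonal unitary $\Theta=\operatorname{diag}(\theta_k)$. Subsets of free sets are free. If $h=0$, freeness is linear independence and $\phi(I)=\operatorname{rk}W_I$.

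A pair $\{k,l\}$ fails to be free exactly when $\omega_k,\omega_l$ are dependent, $\omega'_k,\omega'_l$ are dependent, and

$$\|\omega_k\|\,\|\omega'_l\|=\|\omega_l\|\,\|\omega'_k\|.$$

Thus the result of [1] says that an invertible $A$ is identifiable if and only if all pairs are free. (Theorem 3 of the arXiv version of [1] prints the norms paired differently. The form above agrees with Theorem 2 there.)

## 3 Uniqueness of Underdetermined Joint Diagonalization

Our main result bounds the rank deficiency that a set of columns may have in terms of its free subsets.

**Theorem 1.** *The matrix $A$ is identifiable if*

$$2\operatorname{rk}A_I+\phi(I)\ \ge\ 2|I|+2\qquad\text{for all } I\subseteq[r] \text{ with } |I|\ge2.\tag{2}$$

*More generally, the terms $(a_kb_k^{\mathsf T}\otimes\omega_k,\ a_kb_k^{\mathsf H}\otimes\omega'_k)$ of the two-factor model $C_i=A\Omega_iB^{\mathsf T}$, $C'_j=A\Omega'_jB^{\mathsf H}$ are unique in the same sense if (2) holds with $\operatorname{rk}A_I+\operatorname{rk}B_I$ in place of $2\operatorname{rk}A_I$.*

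For invertible $A$, condition (2) says that all pairs are free. For $h=0$, the second statement is the third-order case of [9, Theorem 2] over $\mathbb C$. Under a Kruskal rank assumption, a single larger free set is all that must be added to the pairwise condition.

**Corollary 1.** *Let $k_A\ge r-e$ with $e\ge0$. If all pairs are free and some set of $2e+2$ sources is free, then $A$ is identifiable.*

These bounds cannot be improved, however the matrices are divided between the two types.

**Theorem 2.** *Let $e\ge1$, $r\ge2e+2$, $m=r-e$ and $s+h=2e+1$. There is a model (1) with full-spark $A$ in which every set of $2e+1$ sources is free and $A$ is not identifiable. It satisfies (2) for all proper subsets and fails it by one for $I=[r]$.*

In Theorem 1, the same subset of $I$ must be independent for all phases. It is tempting to let this subset depend on the phases, but that is not possible.

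**Example 1.** There is a model with $m=7$ and $r=10$ in which $A$ is not identifiable, although

$$2\operatorname{rk}A_I+\operatorname{rk}(G_\Theta)_I\ge2|I|+2$$

for all $\Theta$ and all $|I|\ge2$. The data are given in Appendix C.

A phase-by-phase test does become valid when $A$ has large Kruskal rank and all sets of moderate size are free. The next result follows Kruskal's original route, and its one-family counterparts are in [8, 10].

**Theorem 3.** *Let $k_A\ge r-e$ with $e\ge0$. If every set of $e+2$ sources is free and $\operatorname{rk}G_\Theta\ge2e+2$ for every $\Theta$, then $A$ is identifiable.*

## 4 Applications to Complex BSS

### 4.1 Identifiability from Circularity Coefficients

Suppose that $s,h\ge1$ and that $W$ and $W'$ have full spark. Let $\hat W$ and $\hat W'$ be these matrices with columns normalized to unit length, and put

$$\lambda_k=\|\omega_k\|/\|\omega'_k\|.$$

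For one covariance and one pseudo-covariance matrix, $\lambda_k$ is the usual circularity coefficient. Let $\gamma$ be the least singular value among all $s\times s$ submatrices of $\hat W$, and define $\gamma'$ likewise from the $h\times h$ submatrices of $\hat W'$.

**Theorem 4.** *Let $W$ and $W'$ be as above, with $e\ge1$ and $s+h=2e+2\le r$.*

*(a) Suppose that there are $2e+2$ sources any two of whose coefficients $\lambda_k$ differ by a factor greater than $sh/(\gamma\gamma')$. Then every $A$ with $k_A\ge r-e$ is identifiable.*

*(b) Let $r\ge4e+2$, and fix $\hat W$ and $W'$. For all $\lambda\in(0,\infty)^r$ outside a null set, which does not depend on $A$, every $A$ with $k_A\ge r-e$ is identifiable.*

For $s=h=1$ the factor in (a) equals $1$, so separation generalizes the classical requirement of distinct coefficients. When $m=r-e$, neither family in Theorem 4 satisfies Kruskal's or the Lovitz–Petrov condition on its own.

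### 4.2 An Exact Criterion

Consider sources whose Hermitian statistics are

$$\omega'_k=\mu_k\,\nu_{2e+1}(t_k),\qquad t_k\in\mathbb R\text{ distinct},\quad \mu_k\in\mathbb R\setminus\{0\}.\tag{3}$$

These are, for example, the autocorrelations at lags $0,\dots,2e$ of first-order autoregressive sources with real coefficients $t_k$ and variances $\mu_k$. The Hermitian family is then one matrix short of Kruskal's condition. We determine exactly when the symmetric family makes up for it.

**Theorem 5.** *Let $e\ge1$, $r\ge2e+2$ and $m=r-e$. Let $W'$ be given by (3), and let $W$ be arbitrary. Then every full-spark $A\in\mathbb C^{m\times r}$ is identifiable if and only if $\operatorname{rk}G_\Theta\ge2e+2$ for every $\Theta$.*

**Corollary 2.** *Let $s=1$, and let $e,r,m$ be as in Theorem 5.*

*(a) For $W'$ as in (3), some full-spark $A$ is not identifiable if and only if*
$$|\omega_k|^2=\mu_k^2N(t_k),\qquad k=1,\dots,r,$$
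*for a polynomial $N$ of degree at most $4e$ that is nonnegative on $\mathbb R$.*

*(b) If $r\le4e+1$, the condition in (a) holds on a nonempty open set of moduli $(|\omega_k|)_k$. Hence the range in Theorem 4(b) cannot be extended.*

*(c) Let $r=2m-2$, and let $W'$ be any real full-spark $(r-1)\times r$ matrix, with kernel spanned by $x$. Then every full-spark $A$ is identifiable if and only if one of the numbers $|x_k\omega_k|$ exceeds the sum of the others.*

The condition in (c) says that these numbers are not the side lengths of a closed, possibly degenerate, polygon. For $r=2$ it would read $|\omega_1\omega'_2|\ne|\omega_2\omega'_1|$, which is Theorem 2 of [1].

**Example 2.** Let three sensors observe four autoregressive sources of unit variance with equally spaced $t_k$. Use the autocorrelations at lags $0,1,2$ and the pseudo-covariance matrix. Then $x=(1,-3,3,-1)$.

With circularity coefficients $(0.2,0.9,0.3,0.4)$, every full-spark mixing matrix is identifiable. With $(0.2,0.4,0.3,0.9)$, some are not. Both conclusions survive small changes of the coefficients, so distinctness alone is no longer enough.

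## 5 Conclusions

The modulus condition of the square problem is the two-source case of a condition on balanced relations. With this notion, the Lovitz–Petrov theorem extends to mixed congruences with its optimal constant, and Hermitian and symmetric matrices count equally when the circularity coefficients are well separated.

For $r>m$, condition (2) is sufficient only. Our necessary and sufficient results concern the statistics of Section 4.2 and the class of all full-spark mixing matrices; a particular mixing matrix may need fewer matrices. We give no algorithm, and it remains open whether the decomposition can be computed in polynomial time under (2), as it can for one real tensor [11].

## Appendix

### A. Proof of Theorem 1 and Corollary 1

For a subspace $U\subseteq\mathbb C^E$ and $P\subseteq E$, let $U_P$ be its projection to $\mathbb C^P$. The first lemma is known [16, 17]. We include a short proof by a stabilizer argument, in the spirit of Kneser-type theorems for products of codes [18].

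**Lemma 1.** *Let $U,V\subseteq\mathbb C^E$ be subspaces on neither of which a coordinate vanishes identically. For generic $(u,v)\in U\times V$,*

$$\dim(uV+vU)=\min\sum_P(\dim U_P+\dim V_P-1),\tag{4}$$

*where the minimum is over the partitions of $E$ into nonempty blocks $P$. For every minimizing partition, $uV+vU$ is the direct sum of its projections to the blocks.*

*Proof.* For $P\subseteq E$, define $\Phi^P_{u,v}:U_P\times V_P\to\mathbb C^P$ by $(u',v')\mapsto u'v+uv'$. Choose $(u,v)$ without zero entries and such that every $\Phi^P_{u,v}$ has its maximal rank.

Put $Z=U/u+V/v$, so that $\Phi^P_{u,v}$ has image $uvZ_P$. Both $(U/u)_P$ and $(V/v)_P$ contain the constants. Therefore

$$\dim Z_P\le\dim U_P+\dim V_P-1.\tag{5}$$

Since $Z\subseteq\bigoplus_PZ_P$ for every partition, this gives "$\le$" in (4).

The set $\mathcal A=\{f\in\mathbb C^E: fZ\subseteq Z\}$ is a unital subalgebra of $\mathbb C^E$. It therefore consists of the functions that are constant on the blocks of some partition, and $Z=\bigoplus_PZ_P$ for this partition. Fix one of its blocks $P$, and let $f\in(U/u)_P\cap(V/v)_P$. Then $(fu,-fv)\in\ker\Phi^P_{u,v}$.

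We use the following fact: if $\operatorname{rk}(M+\varepsilon N)\le\operatorname{rk}M$ for all $\varepsilon$, then $N\ker M\subseteq\operatorname{im}M$. Otherwise, for small $\varepsilon\neq0$, the image of $M+\varepsilon N$ would contain a perturbed basis of $\operatorname{im}M$ and one further independent vector.

Apply this to $M=\Phi^P_{u,v}$ and $N=\Phi^P_{\dot u,\dot v}$, with arbitrary $\dot u\in U$ and $\dot v\in V$. We obtain $f(u\dot v-\dot uv)\in uvZ_P$. Dividing by $uv$ shows that $fZ_P\subseteq Z_P$.

Hence $f$, extended by zero, lies in $\mathcal A$, and so it is constant on $P$. Thus (5) is an equality on every block of this partition, which proves (4). For any minimizing partition, (4) and (5) force the inclusion $Z\subseteq\bigoplus_PZ_P$ to be an equality. ∎

**Lemma 2 (Splitting).** *Let $T_k=(a_kb_k^{\mathsf T}\otimes\omega_k,\ a_kb_k^{\mathsf H}\otimes\omega'_k)$, $k\in E$, be nonzero terms whose sum vanishes, while no proper nonempty subsum does. Then*

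$$\operatorname{rk}A_E+\operatorname{rk}B_E+\phi(E)\le|E|+1.$$

*Proof.* Let $U,V\subseteq\mathbb C^E$ be the row spaces of $A_E$ and $B_E$, and let $1_P$ be the indicator vector of $P\subseteq E$. Contracting the first component of the terms with vectors $p,q$, and the second with $p,q^*$, shows that $\sum_{k\in P}T_k=0$ if and only if

$$W(1_Puv)=0\quad\text{and}\quad W'(1_Puv^*)=0\qquad\text{for all }u\in U,\ v\in V.\tag{6}$$

By assumption, (6) holds for $P=E$.

Take a partition that minimizes (4) for $(U,V)$. It also minimizes (4) for $(U,V^*)$, because conjugation preserves the dimensions of all projections. Let $P$ be one of its blocks. For generic $u$ and $v$, Lemma 1 gives

$$1_Puv\in uV+vU\subseteq\ker W,\qquad 1_Puv^*\in uV^*+v^*U\subseteq\ker W'.$$

By continuity, (6) holds for $P$. Hence the partition has the single block $E$.

Let $Y$ be the Zariski closure of $\{uv:u\in U,\ v\in V\}$. It is an irreducible cone. The differential of the product map at $(u,v)$ has image $uV+vU$, so by (4)

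$$\dim Y=\operatorname{rk}A_E+\operatorname{rk}B_E-1.$$

Let $F\subseteq E$ be free, and suppose that $\dim Y+|F|>|E|$. The intersection $Y\cap\mathbb C^F$ contains the origin. By the affine dimension theorem it has positive dimension, so it contains some $y\neq0$.

The set of products is constructible, so its Zariski and Euclidean closures agree. Thus $y=\lim u_nv_n$ with $u_n\in U$ and $v_n\in V$. The vectors $u_nv_n^*$ have the same moduli as $u_nv_n$. They are therefore bounded, and a subsequence converges to some $x$ with $|x|=|y|$.

By (6), $Wy=0$ and $W'x=0$. This is a balanced relation on $F$, a contradiction. Hence $\dim Y+\phi(E)\le|E|$. ∎

*Proof of Theorem 1.* It suffices to prove the two-factor statement. Applied to pairs, its hypothesis shows that the $a_k$ and $b_k$ are nonzero and that all pairs are free. In particular, all terms are nonzero.

Suppose that a second representation has nonzero terms indexed by a set $J$, disjoint from $[r]$, with $|J|\le r$. Negate these terms. The terms indexed by $[r]\cup J$ then sum to zero. Partition this index set into minimal nonempty sets $P$ with vanishing sum, and put $I_P=P\cap[r]$ and $J_P=P\cap J$.

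If $|I_P|\ge2$, the hypothesis and Lemma 2 give

$$2|I_P|+2\le\operatorname{rk}A_{I_P}+\operatorname{rk}B_{I_P}+\phi(I_P)\le|I_P|+|J_P|+1,$$

so $|J_P|>|I_P|$. If $|I_P|\le1$, then $|J_P|\ge1$, because $P$ is nonempty and a single term does not vanish.

Thus $|J_P|\ge|I_P|$ for every $P$, with equality only if both equal one. Since $|J|\le r$, equality holds throughout, and the two representations have the same terms. ∎

*Proof of Corollary 1.* If $2\le|I|\le r-e$, then $\operatorname{rk}A_I=|I|$ and $\phi(I)\ge2$.

If $|I|=r-e+j$ with $1\le j\le e$, then $\operatorname{rk}A_I\ge|I|-j$. The set $I$ omits $e-j$ sources, so it contains at least $e+j+2\ge2j+2$ elements of the given free set. In both cases (2) holds. ∎

### B. Proof of Theorem 2

We adapt the Vandermonde construction behind Derksen's examples [7].

**Lemma 3.** *Let $m=r-e\ge2$, and let $D$ be the matrix with the columns (3). Suppose that $W\Theta=MD$ and $W'=M'D$, where $\Theta$ is diagonal unitary, $M$ is complex and $M'$ is real. Then some full-spark $A\in\mathbb C^{m\times r}$ is not identifiable.*

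*Proof.* For small $\varepsilon>0$, put $t_{r+k}=t_k-\varepsilon\operatorname{sgn}\mu_k$ for $k\in[r]$, and

$$c_k=\prod_{l\in[2r]\setminus\{k\}}(t_k-t_l)^{-1},\qquad k\in[2r].$$

For $k\le r$, the factors belonging to $l$ and $r+l$, with $l\ne k$, have a positive product. Hence $c_k$ has the sign of $t_k-t_{r+k}$, which is the sign of $\mu_k$.

By Lagrange interpolation, $\sum_kc_kg(t_k)=0$ whenever $\deg g\le2r-2=2(m-1)+2e$. Therefore

$$\sum_{k=1}^{2r}c_k\,\nu_m(t_k)\nu_m(t_k)^{\mathsf T}\otimes\nu_{2e+1}(t_k)=0.\tag{7}$$

For $k\le r$, put $a_k=\alpha_k\nu_m(t_k)$ with $\alpha_k^2=\theta_kc_k/\mu_k$. Then $|\alpha_k|^2=c_k/\mu_k$, and $A$ has full spark.

The two components of $T_k$ are obtained by applying $M$ and $M'$ to the last factor of the $k$-th summand of (7). Treating the summands with $k>r$ in the same way and negating them gives a second representation. Its columns $\nu_m(t_{r+k})$ are real, and none of them is proportional to a column of $A$. ∎

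To prove Theorem 2, let $t_k=\beta^k$ with $\beta>(2e+1)!$, and put

$$\omega'_k=\nu_h(t_k),\qquad \omega_k=t_k^h\,\nu_s(t_k).$$

Lemma 3, with $\mu_k=1$ and $\Theta=I$, gives a full-spark matrix that is not identifiable.

Take any $2e+1$ columns $k_0<\dots<k_{2e}$ of $G_\Theta$. Their determinant is a sum of $(2e+1)!$ terms of moduli $\beta^{\sum_j jk_{\pi(j)}}$, one for each permutation $\pi$ of $\{0,\dots,2e\}$. The identity permutation gives a strictly larger integer exponent than any other. Its term dominates the sum of the rest, so these columns form a free set.

Thus $\phi(I)=\min(|I|,2e+1)$ and $\operatorname{rk}A_I=\min(|I|,m)$. The assertions about (2) follow by substitution. ∎

### C. Verification of Example 1

Let $(t_1,\dots,t_5)=(0,1,-1,\mathrm i,2\mathrm i)$ and $Q(t)=\prod_n(t-t_n)$, with derivative $\dot Q$. Let $\delta_n$ be the unit vectors of $\mathbb R^5$. In $\mathbb C^2\oplus\mathbb C^5$, put $z_n=(\nu_2(t_n),0)$ and $f_n=(0,\delta_n)$. The coefficients

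$$\zeta_n=\nu_2(t_n)/\dot Q(t_n),\qquad(\zeta'_1,\dots,\zeta'_5)=(3,-1,-1,-2,1)$$

satisfy

$$\sum_nz_nz_n^{\mathsf T}\otimes\zeta_n=0,\qquad\sum_n\zeta'_nz_nz_n^{\mathsf H}=0.\tag{8}$$

The ten sources have the columns $a_{n\pm}=z_n\pm f_n$ and the statistics

$$\omega_{n+}=(\zeta_n,3\delta_n),\quad\omega_{n-}=(\zeta_n,-\delta_n),\quad\omega'_{n+}=(\zeta'_n,3\delta_n),\quad\omega'_{n-}=(\zeta'_n,-\delta_n).$$

*Non-identifiability.* For real $\tau$ and $\dagger\in\{\mathsf T,\mathsf H\}$,

$$(z+\tau f)(z+\tau f)^\dagger=(1-\tfrac\tau2)\,zz^\dagger+\tfrac\tau2\,(z+2f)(z+2f)^\dagger+(\tau^2-2\tau)\,ff^\dagger.$$

Expand all ten terms in this way. The column $z_n$ receives the statistics $(2\zeta_n,0)$ and $(2\zeta'_n,0)$, so these five terms cancel by (8). What remains is a representation with the ten columns $z_n+2f_n$ and $f_n$.

*The kernel of $G_\Theta$.* The space $\ker W$ consists of the vectors with $y_{n+}=g(t_n)$ and $y_{n-}=3g(t_n)$, where $\deg g\le2$. Hence every nonzero vector in $\ker G_\Theta$ involves at least three complete pairs $\{n+,n-\}$.

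Suppose that $\dim\ker G_\Theta=3$. Then $\Theta^{-1}\ker W\subseteq\ker W'$, so $\sum_n\zeta'_n\theta_{n+}^*g(t_n)=0$ for all such $g$. Consequently,

$$\zeta'_n\theta^*_{n+}\dot Q(t_n)=\alpha+\beta t_n$$

for some $\alpha,\beta\in\mathbb C$. By (8), $\sum_n\zeta'_n|\alpha+\beta t_n|^2=0$, that is, $\sum_n(\zeta'_n)^3|\dot Q(t_n)|^2=0$. But the values $|\dot Q(t_n)|^2$ are $4,40,40,4,100$, and this sum equals $96$. Therefore $\dim\ker G_\Theta\le2$.

*The inequality.* Let $I$ consist of $n_2$ complete pairs and $n_1$ further sources. Then $\operatorname{rk}A_I=n_1+n_2+\min(n_2,2)$, and the required inequality reads

$$\dim\ker(G_\Theta)_I\le n_1+2\min(n_2,2)-2.$$

For $n_2\le2$, the left side is $0$ and the right side is $|I|-2$. For $n_2\ge3$, the left side is at most $2$ and the right side is at least $2$. ∎

### D. Proof of Theorem 3

We use Kruskal's permutation lemma [6]; for the complex case see [19] or [8, Part I, Lemma 4.2].

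> Let $A,\tilde A\in\mathbb C^{m\times r}$ have no zero columns, and let $k_A\ge2$. Suppose that $w(A^{\mathsf T}p)\le w(\tilde A^{\mathsf T}p)$ for every $p$ with $w(\tilde A^{\mathsf T}p)\le r-\operatorname{rk}\tilde A+1$. Then $A$ and $\tilde A$ agree up to permutation and scaling of columns.

The hypotheses of Theorem 3 imply that $r\ge2e+2$, that $k_A\ge2$, and that all terms are nonzero. Let a second representation have the mixing matrix $\tilde A$. If necessary, pad it to $r$ nonzero columns by adding sources with zero statistics.

For $p\in\mathbb C^m$, put $u=A^{\mathsf T}p$ and choose $\Theta$ with $\Theta u^*=u$. Then

$$K(p):=[C_1p,\dots,C_sp,\ C'_1p^*,\dots,C'_hp^*]=A\operatorname{diag}(u^*)\,G_\Theta^{\mathsf T}.$$

The same formula for the second representation gives $\operatorname{rk}K(p)\le w(\tilde A^{\mathsf T}p)$. If $I$ is the support of $u$, Sylvester's inequality gives

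$$\operatorname{rk}K(p)\ge\operatorname{rk}A_I+\operatorname{rk}(G_\Theta)_I-|I|.$$

For $|I|\le r-e$, the right side is at least $\min(|I|,e+2)$. For $|I|>r-e$, it is at least

$$(r-e)+\big(2e+2-(r-|I|)\big)-|I|=e+2.$$

Hence, for all $p$,

$$w(\tilde A^{\mathsf T}p)\ge\min\big(w(A^{\mathsf T}p),\,e+2\big).\tag{9}$$

In particular, $\tilde A^{\mathsf T}p=0$ implies $A^{\mathsf T}p=0$. So $\operatorname{rk}\tilde A\ge r-e$, and $r-\operatorname{rk}\tilde A+1\le e+1$. By (9) the permutation lemma applies, and we may assume that $\tilde A=A$.

Fix $k$, and divide the other $r-1$ indices into two sets of size at most $r-e-1$. Choose $p$ and $q$ that annihilate the columns in the first and the second set, respectively, but not $a_k$. The numbers $p^{\mathsf T}C_iq$ and $p^{\mathsf T}C'_jq^*$ then determine $\omega_k$ and $\omega'_k$. Thus the terms agree. ∎

### E. Proof of Theorem 4

Multiplying the $k$-th columns of $W$ and $W'$ by the same positive number changes neither the free sets nor the rank of $G_\Theta$. We may therefore check the hypotheses of Section 3 for $W=\hat W\operatorname{diag}(\lambda)$ and $W'=\hat W'$. A balanced relation then amounts to nonzero vectors $x,\hat y$ with

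$$\hat W\hat y=0,\qquad\hat W'x=0,\qquad|\hat y|=\lambda|x|.\tag{10}$$

(a) Since $\max(s,h)\ge2$, all pairs are free. By Corollary 1, it suffices to show that the given set $F$ of $s+h$ sources is free.

Suppose that (10) holds on $F$. Let $S\subset F$ index the $s$ largest moduli of $\hat y$. Then

$$\gamma\|\hat y\|_\infty\le\|\hat W_S\hat y_S\|=\|\hat W_{F\setminus S}\,\hat y_{F\setminus S}\|\le h\max_{k\in F\setminus S}|\hat y_k|.$$

So at least $s+1$ indices of $F$ satisfy $|\hat y_k|\ge(\gamma/h)\|\hat y\|_\infty$. In the same way, at least $h+1$ indices satisfy $|x_k|\ge(\gamma'/s)\|x\|_\infty$.

Since $|F|=s+h$, two distinct indices $k,l$ satisfy both inequalities. For them,

$$\frac{\lambda_k}{\lambda_l}=\frac{|\hat y_k|}{|\hat y_l|}\cdot\frac{|x_l|}{|x_k|}\le\frac{sh}{\gamma\gamma'},$$

and the same bound holds with $k$ and $l$ exchanged. This contradicts the separation.

(b) We use the following observation. Let $X,X'\subseteq\mathbb C^n$ be subspaces of dimensions $d,d'\ge1$. Consider the quotients $|z|/|z'|$, where $z\in X$ and $z'\in X'$ have no zero entries. After normalizing $z_1=1$ and $z'_1>0$, these quotients depend smoothly on $2(d+d')-3$ real parameters. They form a null set in $\mathbb R^n$ if $2(d+d')-3<n$.

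We now check the two hypotheses of Theorem 3.

First, suppose that (10) has a solution whose support $F$ has size $n\le e+2$. Then $n>\max(s,h)$, and the kernels of $\hat W_F$ and $\hat W'_F$ have dimensions $n-s$ and $n-h$. The restriction of $\lambda$ to $F$ is a quotient as above, with $4n-4e-7$ parameters. This number is less than $n$, because $3n\le3e+6<4e+7$.

Second, suppose that $\operatorname{rk}G_\Theta<s+h$ for some $\Theta$. Both $\hat W$ and $\hat W'$ have independent rows. So there are nonzero vectors $q$ and $p$ in their respective complex row spaces with $\lambda|q|=|p|$.

These vectors have the same zero set, say of size $j$. By full spark, $j<\min(s,h)$, and the subspaces of the row spaces that vanish on this set have dimensions $s-j$ and $h-j$. The remaining $r-j$ entries of $\lambda$ form a quotient as above, with $4e+1-4j<r-j$ parameters.

There are finitely many supports and zero sets. Hence both failures are confined to a null set that does not depend on $A$. ∎

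### F. Proof of Theorem 5 and Corollary 2

Any $2e+1$ columns of $W'$ are independent, and $2e+1\ge e+2$. So every set of $e+2$ sources is free, and Theorem 3 shows that the rank condition is sufficient.

Conversely, suppose that $\operatorname{rk}G_\Theta\le2e+1=\operatorname{rk}W'$ for some $\Theta$. Then $W\Theta=MW'$ for a complex matrix $M$. Lemma 3, with $M'=I$, gives a full-spark matrix that is not identifiable. This proves Theorem 5.

We turn to Corollary 2.

(a) For $s=1$, the rank condition fails exactly when $|\omega_k|=|\mu_k|\,|q(t_k)|$ for all $k$ and some complex polynomial $q$ of degree at most $2e$. The functions $|q|^2$ on $\mathbb R$ are precisely the nonnegative real polynomials of degree at most $4e$.

(b) For $r\le4e+1$, evaluation at $t_1,\dots,t_r$ maps the real polynomials of degree at most $4e$ onto $\mathbb R^r$, so it is an open map. All such polynomials near $1+t^{4e}$ are positive. The claim follows from (a).

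(c) Here $r=2e+2$, and $x$ may be taken real, with no zero entry. Choose distinct real $t_k$ and put

$$\mu_k^{-1}=x_k\prod_{l\ne k}(t_k-t_l).$$

The matrix (3) then has the same kernel as $W'$, and hence the same row space. An invertible real recombination of the $C'_j$ does not affect identifiability, so Theorem 5 applies.

The square matrix $G_\Theta$ is singular exactly when $\sum_k\theta_kx_k\omega_k=0$. Such phases exist if and only if none of the numbers $|x_k\omega_k|$ exceeds the sum of the others. ∎
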